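# Inexact matching with a Gaussian Kunita flow attains the rate–distortion bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic shape models move a curve by a Kunita flow and condition it on a target $V$ with the weight $\exp(-\|X(T)-V\|^2/2\sigma)$. We ask how near to $V$ the conditioned curve ends. With a Gaussian kernel the noise is analytic, and the linearised model approaches a rough target only logarithmically in $\sigma$. We show that the non-linear flow is asymptotically as efficient as any random model can be. For almost every target with stationary Gaussian roughness of power-law spectrum, the matching error and the relative entropy of the conditioning are asymptotic to Shannon's reverse water-filling values at water level $\sigma$, constants included. These values do not depend on the kernel width, the time horizon or the initial shape. The proof shows that, at a cost of lower order, the flow can sample a prescribed Gaussian field from remote digits of its own noise.

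## 1 Introduction

Baker et al. (2024) condition function-valued diffusions through an infinite-dimensional Doob's $h$-transform. Their main example moves the outline of a butterfly by a Kunita flow with a Gaussian kernel. In their inexact matching problem, a parameter $\sigma$ sets how strongly the final outline is pulled towards an observed one. This paper determines what the pull achieves, and what it costs, as $\sigma\to0$.

One might expect a poor answer. The flow deforms the plane smoothly at one fixed length scale, whereas an observed outline can have detail at every scale. Indeed, if the diffusion operator is frozen at the initial shape, the error decays no faster than a power of $1/\log(1/\sigma)$.

The non-linear flow behaves differently. Suppose the target is a planar outline perturbed by a standard Brownian loop. Then the squared error is almost surely asymptotic to $4\sqrt\sigma/\pi$, and the relative entropy to $2/(\pi\sqrt\sigma)$. This pair lies asymptotically on the rate–distortion curve of the Brownian loop, so no model gives a better trade-off. The same flow, with no tuning, attains the corresponding curve for every degree of roughness.

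## 2 Related work and contributions

### 2.1 Related work

Kunita flows on shapes and their conditioning are surveyed by Sommer et al. (2025). Pieper-Sethmacher et al. (2025) simulate infinite-dimensional bridges. Control theorems show that a flow approximates suitable deterministic flows with positive probability (Baxendale and Dimitroff, 2009). Budhiraja et al. (2010) prove large deviations as the noise of the flow vanishes, with an application to matching. Here the noise of the flow is fixed and the tolerance vanishes. We know of no earlier rate in this regime.

Gaussian processes with a fixed Gaussian kernel learn rough functions at logarithmic rates (van der Vaart and van Zanten, 2011). Polynomial rates are recovered by randomising the bandwidth (van der Vaart and van Zanten, 2009) or by designing hierarchical deep priors (Finocchio and Schmidt-Hieber, 2023). Those results identify exponents. We leave the model unchanged and identify the constant as well.

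Probabilities of balls with random centres are tied to lossy coding (Dembo and Kontoyiannis, 2002; Dereich and Lifshits, 2005). Our converse bound is the standard pointwise one, as in Kontoyiannis (2000). The new part is that the flow meets it.

The construction borrows several ideas. A model that can run samplers dominates their laws (Solomonoff, 1964). Planar maps can compute by treating coordinates as stacks (Moore, 1990), and deep compositions can extract digits (Bartlett et al., 1998; Yarotsky, 2018). Shears generate large groups of maps (Andersén and Lempert, 1992). Imperfect operations with accurate inverses can be combined into accurate ones (Kitaev, 1997). Entropy bounds give small ball bounds (Kuelbs and Li, 1993).

### 2.2 Contributions

1. We find the almost sure asymptotics of the error and the relative entropy of inexact matching.
2. We obtain small ball asymptotics, with the exact constant, for this non-linear infinite-dimensional SDE.
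3. We show that the endpoint law approximately dominates localised stationary Gaussian models of bandwidth $n$, up to a factor $\exp(-n^{1-c})$.

## 3 Problem statement

Fix $d\ge2$ and $T>0$. For multi-indices $\mathbf a$, let $B^{\mathbf a}$ be independent Brownian motions in $\mathbb R^d$, and set
$$W_t(x)=\sum_{\mathbf a}e^{-x\cdot x/2}\frac{x^{\mathbf a}}{\sqrt{\mathbf a!}}B^{\mathbf a}_t,\qquad \mathrm d\phi_t(x)=W(\mathrm dt,\phi_t(x)),\qquad\phi_0=\mathrm{id}.\tag{1}$$
The field $W_t$ has covariance $te^{-|x-y|_2^2/2}I$. Other widths and amplitudes reduce to this one by rescaling space and time.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $H=L^2(\mathbb T,\mathbb R^d)$, with norm $\|\cdot\|$. The shape process is $X(t)=\phi_t\circ X_0$. Write $(\mathsf e_k)_{k\in\mathbb Z}$ for the real orthonormal Fourier basis.

**Assumption 3.1.** The curves $X_0,V_0:\mathbb T\to\mathbb R^d$ are continuous, and are $C^\infty$ on each of finitely many closed arcs covering $\mathbb T$. The curve $X_0$ is bi-Lipschitz.

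Circles and simple polygons are allowed.

**Assumption 3.2.** The target is $V=V_0+\sum_k\sqrt{\lambda_k}\,\xi_k\mathsf e_k$, where the $\xi_k$ are independent $N(0,I_d)$ vectors and $\lambda_{-k}=\lambda_k\sim\kappa|k|^{-1-2\alpha}$ for some $\kappa,\alpha>0$.

The target is drawn once and then held fixed. Inexact matching replaces the law $\mathbb P$ of the flow by
$$\mathrm d\widehat{\mathbb P}_\sigma=e^{\Lambda(\sigma)-\|X(T)-V\|^2/2\sigma}\,\mathrm d\mathbb P,\qquad\Lambda(\sigma)=-\log\mathbb E\,e^{-\|X(T)-V\|^2/2\sigma}.$$

**Problem 3.1 (Accuracy).** How large is $\|X(T)-V\|$ under $\widehat{\mathbb P}_\sigma$?

**Problem 3.2 (Cost).** How large is the relative entropy $\mathrm{KL}(\widehat{\mathbb P}_\sigma\,|\,\mathbb P)$?

In the $h$-transform representation of Baker et al., the second quantity is the expected energy of the score, $\frac12\widehat{\mathbb E}_\sigma\int_0^T\|B^*\nabla\log h\|^2\mathrm dt$.

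## 4 Background

### 4.1 Reverse water-filling

The rate–distortion function of $V$ is the least mutual information between $V$ and a reproduction with a given mean squared error. Its graph is parametrised by a water level $\sigma$ (Berger, 1971). With $\nu=(\kappa/\sigma)^{1/(2\alpha+1)}$, the distortion and the rate are
$$\mathcal D(\sigma)=d\sum_k\min(\lambda_k,\sigma)\sim\frac{d(2\alpha+1)}{\alpha}\sigma\nu,\qquad
\mathcal R(\sigma)=\frac d2\sum_k\log^+\frac{\lambda_k}\sigma\sim d(2\alpha+1)\nu.\tag{2}$$
The optimal reproduction is Gaussian with spectrum $(\lambda_k-\sigma)^+$. It depends both on $\sigma$ and on the law of the target.

### 4.2 The linearised model

Replace $X(T)$ by $X_0+W_T\circ X_0$, with covariance $\Sigma$. The terms of (1) with $|\mathbf a|>C\log(1/\sigma)$ have total variance at most $\sigma$ on the curve. Hence at most $C\log^d(1/\sigma)$ eigenvalues of $\Sigma$ exceed $\sigma$.

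The conditioned mean misses $V$ by $\sigma(\Sigma+\sigma)^{-1}(V-X_0)$. This retains at least half of the component of $V-X_0$ along every other eigenvector. Averaged over $V$, the squared error is therefore at least $c(\log(1/\sigma))^{-2\alpha d}$.

## 5 Method

We first answer the two problems. We then state the comparison behind the answer, followed by the three lemmas that prove it. From now on $|\cdot|$ is the maximum norm and $Q_R=[-R,R]^d$.

### 5.1 Accuracy and cost of inexact matching

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for almost every $V$, as $\sigma\to0$,*
$$\widehat{\mathbb E}_\sigma\|X(T)-V\|^2\sim\mathcal D(\sigma),\qquad\mathrm{KL}(\widehat{\mathbb P}_\sigma\,|\,\mathbb P)\sim\mathcal R(\sigma).$$
*Moreover, $\|X(T)-V\|^2/\mathcal D(\sigma)\to1$ in $\widehat{\mathbb P}_\sigma$-probability, and*
$$-\log\mathbb P\big(\|X(T)-V\|^2\le\mathcal D(\sigma)\big)\sim\mathcal R(\sigma).$$

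*Proof.* Apply Theorem 5.2 to a smoothed version of the optimal reproduction. With the converse bound this determines the asymptotics of $\Lambda$, and concavity gives the rest. See Appendix A.5. ∎

Fix $R\ge3$ with $X_0(\mathbb T)\subset Q_R$, and let $\Pi_R$ be the nearest-point projection onto $Q_R$.

**Theorem 5.2.** *Under Assumption 3.1 there is $\gamma\in(0,1/2)$ such that the following holds for every $A\ge1$ and all large $n$. Let $m_k=m_{-k}\in[0,1]$ vanish for $|k|>n$. Suppose that $\Gamma(\theta)=\sum_km_ke^{2\pi ik\theta}$ satisfies $|\Gamma(\theta)|\le n^{-A-3}$ when $\operatorname{dist}(\theta,\mathbb Z)\ge n^{\gamma-1}$. Let $Y=\sum_km_k\xi'_k\mathsf e_k$, with independent $N(0,I_d)$ vectors $\xi'_k$. Then, for every Borel set $E\subset H$,*
$$\mathbb P\big(\operatorname{dist}(X(T),E)\le n^{-A}\big)\ge e^{-n^{1-\gamma/2}}\Big(\mathbb P\big(\Pi_R(V_0+Y)\in E\big)-e^{-n^2/3}\Big).$$

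*Proof.* Write $Y$ as a moving average and sample its variables in blocks with Lemma 5.5. See Appendix A.4. ∎

The events that matter have probability $e^{-\Theta(n)}$, so the prefactor leaves their exponential rate unchanged.

### 5.2 Computing with the flow

Constants in the following lemmas depend only on $d,T,R$, and $\ell$ and $s$ are sufficiently large integers. Put $r=100R$. Let $\Delta_\rho\subset\mathbb C^d$ be the polydisc of radius $\rho$. We write $\|u\|_\rho$ for the supremum over $\Delta_\rho$ of the holomorphic extension of a real map $u$, with value $\infty$ if there is none.

An *$\ell$-gate* is one of two kinds of map:

- a diagonal matrix with entries in $[e^{-\ell},e^\ell]$;
- a shear $x\mapsto x+P(x_j)e_i$, where $i\ne j$ and $P$ is a polynomial of degree at most $\ell$ with coefficients bounded by $e^\ell$.

**Lemma 5.3.** *There are $t_0,C>0$ such that, for each $t\le t_0$, some deterministic chart $\Psi$ with $\|\Psi-\mathrm{id}\|_r\le1/10$ has the following property. For every $\ell\ge\log(1/t)$ and every $\ell$-gate $g$, there is $\tau\le\ell^Ct$ with*
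$$\mathbb P\big(\|\Psi\phi_\tau\Psi^{-1}-g\|_{C^1(Q_{2R}\cap g^{-1}Q_{2R})}\le e^{-\ell}\big)\ge e^{-\ell^C/t}.$$

*Proof.* Some contraction, and by time reversal its inverse, can be repeated very accurately. We take $\Psi$ to be its linearising chart. See Appendix A.1. ∎

A *step of size $\ell$* is built from a map
$$k+u\longmapsto F(k)+\mu u_1e_1,\qquad k\in\{0,\dots,2^\ell-1\}^d,\quad|u|\le\tfrac12-2^{-\ell}.\tag{3}$$
Here $\mu\in[0,1]$, and $F$ maps $\{0,\dots,2^\ell-1\}^d$ to itself and is computed by a circuit of at most $\ell$ NAND operations. We may compose (3) on each side with a diagonal $\ell$-gate and a translation bounded by $e^\ell$, and we may restrict its domain.

**Lemma 5.4.** *Let $t,\Psi,\ell$ be as in Lemma 5.3. Let $g$ be a step of size $\ell$ with domain $U$, where $U\cup g(U)\subset Q_{R+1}$. For every $\tau\in[\ell^Ct,T]$,*
$$\mathbb P\big(\|\Psi\phi_\tau\Psi^{-1}-g\|_{C^1(U)}\le e^{-\ell}\big)\ge e^{-\ell^C/t}.$$

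*Proof.* Gates can move binary digits between two coordinates. See Appendix A.2. ∎

### 5.3 Sampling with the flow

Let $N\le2^s$ be a power of $4$, and let $s\le p\le2^s$. A *state* is an $s$-bit integer. A *table* $\mathbf c=(c_0,\dots,c_{N-1})$ is a list of $p$-bit integers, called records. A circuit $G$ of at most $p$ operations, with $s$ output bits, defines the transition
$$\pi_{\mathbf c}(w)=G(w,c_{w\bmod N}).$$
In the coordinates $2^{s+4}\Psi$, the *cell* of $w$ is $\{|x-we_1|\le1/4\}$. A diffeomorphism *performs* a transition $\pi$ if it maps the cell of each $w$ into the cell of $\pi(w)$.

**Lemma 5.5.** *There is $C$ such that the following holds with $\mathcal W=\sqrt Ns^C+p^C$. If $2^{-s}\le t\le t_0$ and $\mathcal Wt\le T$, there is $\tau\le\mathcal Wt$ such that, for every $\pi$,*
$$\mathbb P(\phi_\tau\text{ performs }\pi)\ge e^{-\mathcal W/t-2Ns}\;\frac{\#\{\mathbf c:\pi_{\mathbf c}=\pi\}}{2^{Np}}.$$

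*Proof.* Place $N$ tiny clusters on a planar grid. Beyond depth about $\sqrt N$, the digits of their displacements supply independent records. See Appendix A.3. ∎

With $t$ of order $1/\mathcal W$, the flow produces $Np$ random bits at a cost of $N\operatorname{poly}(s)+\operatorname{poly}(p)$. When $s$ is of order $\log N$ and $p$ is a small power of $N$, the cost per bit tends to zero.

## 6 Examples

### 6.1 Brownian outlines

Take $d=2$ and $\lambda_k=(2\pi k)^{-2}$ for $k\ne0$. Theorem 5.1 gives the values quoted in the introduction. It also gives, almost surely,
$$-\log\mathbb P(\|X(T)-V\|\le\varepsilon)\sim\frac8{\pi^2\varepsilon^2}.$$

### 6.2 Deterministic outlines

Let $V$ be bounded, with $V-V_0$ in the Sobolev space of order $\alpha$. Use inequality (8) below with $\lambda_k=(1+|k|)^{-1-2\alpha}$. There $1/a_k\le C\nu(1+|k|)^{2\alpha}$, so $\Lambda(\sigma)=O(\nu)$. Since relative entropy is non-negative,
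$$\widehat{\mathbb E}_\sigma\|X(T)-V\|^2\le2\sigma\Lambda(\sigma)=O\big(\sigma^{2\alpha/(2\alpha+1)}\big).$$
The target may intersect itself or have the opposite orientation to $X_0$.

## 7 Conclusion, limitations and future work

For the targets considered here, the parameter $\sigma$ of inexact matching acts asymptotically as the water level of rate–distortion theory. The kernel width and the elapsed time have no effect on the log-likelihood at leading order.

The proof needs extremely small $\sigma$, and we make no claim about the values used in simulations. It bounds probabilities by exhibiting one family of paths, which need not resemble typical conditioned paths. It also uses the $L^2$ norm, since a small part of the curve is left uncontrolled. Kernels of finite smoothness, stronger norms and the second-order term of $\Lambda$ are not treated.

## A Proofs

The standard facts (B1)–(B7) are collected in Appendix B. Requirements placed on consecutive time intervals concern independent increments, so their probabilities multiply.

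If $\|f-\mathrm{id}\|_\rho\le1/10$, then $|Df-I|\le1/10$ on $\Delta_{\rho-1}$ and $f$ has a holomorphic inverse on $\Delta_{\rho-2}$. We use this and Cauchy's estimates without comment.

### A.1 Gates

**Lemma A.1.** *There are $c_0\in(0,1/2]$ and $t_0\in(0,1]$ with the following properties.*

*(a) For $t\le t_0$ and diagonal $S$ with $|S-I|\le c_0$, there is $f_S$ with $f_S(0)=0$, $Df_S(0)=S$ and $\|f_S-S\|_r\le c_0/100$, such that*
$$\mathbb P(\|\phi_t-f_S\|_r\le e^{-\ell})\ge e^{-C/t-C\ell^{d+1}}\quad\text{for all }\ell\ge1.$$

*(b) For $\tau\le T$ and $\ell\ge1$, we have $\mathbb P(\|\phi_\tau-\mathrm{id}\|_{C^1(Q_{5R})}\le e^{-\ell})\ge e^{-C\ell^{d+1}}$.*

*Proof.* (a) Put $\delta_1=1/(1000r)$. For a real affine map $a$, let $v_a(z)=P(z)e^{-z\cdot z/2}a(z)$, where $P$ is a Taylor polynomial of $e^{z\cdot z/2}$. If $P$ has high enough degree and $c_0$ is small enough, then, in the notation of (B2),
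$$\|\Phi^{0,v_a}-\mathrm{id}-a\|_{2r}\le\delta_1c_0/4+O(c_0^2)\le\delta_1c_0/2\qquad(\|a\|_1\le2c_0).$$
Set $E(a)=\Phi^{\sqrt t,v_a}-\mathrm{id}-a$. By (B3), for $t\le t_0$ there is an event $\Omega_0$ of probability at least $1/2$ on which $\|E(a)\|_{2r}\le\delta_1c_0$ for all these $a$, and $E$ is $C$-Lipschitz in this norm.

Let $\mathcal J$ take first-order Taylor polynomials at $0$, so that $\|\mathcal Ju\|_1\le2\|u\|_1$. On $\Omega_0$, Brouwer's theorem gives a solution $a^*$ of $a=S-\mathrm{id}-\mathcal JE(a)$. Take the lexicographically least one. The random map $f^*=\Phi^{\sqrt t,v_{a^*}}$ satisfies
$$\mathcal Jf^*=S,\qquad\|f^*-S\|_{2r}\le(4r+1)\delta_1c_0\le c_0/100.$$

For each integer $\ell\ge1$, use (B5) to partition the possible values of $f^*$ into $N_\ell\le e^{C\ell^{d+1}}$ pieces of $\|\cdot\|_r$-diameter at most $e^{-\ell}/2$. The pieces of probability below $2^{-\ell-2}/N_\ell$ have total probability at most $1/4$, summed over all $\ell$. Choose a value $f_S$ lying in none of them.

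If $f^*$ is in the piece of $f_S$ and $\|a-a^*\|_1\le e^{-\ell}/C$, then $\|\Phi^{\sqrt t,v_a}-f_S\|_r\le e^{-\ell}$. These $a$ fill a fraction at least $e^{-C\ell}$ of the ball $\|a\|_1\le2c_0$. Averaging (B2) over that ball proves (a).

(b) The case $a=0$ gives $\mathbb P(\|\phi_t-\mathrm{id}\|_{2r}\le1/10)\ge1/2$ for all $t\le t_0$. By (B5), some set of such maps with $\|\cdot\|_r$-diameter at most $\eta$ has probability at least $\exp(-C\log^{d+1}(1/\eta))$. Require one increment, and the inverse of the next, to lie in this set. By (B1) the two events have equal probability. The composition is within $C\eta$ of the identity on $\Delta_{r/2}$. A bounded number of such pairs fills $[0,\tau]$. ∎

**Proof of Lemma 5.3.**

*The chart.* Put $\varrho=1-c_0$, $f=f_{\varrho I}$ and $\delta_0=c_0/100$. Schwarz's lemma gives $|f(z)-\varrho z|\le\delta_0|z|^2/r^2$ on $\Delta_r$. Since $(\varrho+\delta_0)^2\le\varrho(1-c_0/2)$, the iterates satisfy
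$$\|\varrho^{-i-1}f^{i+1}-\varrho^{-i}f^i\|_r\le2\delta_0(1-c_0/2)^i.$$
Thus $\varrho^{-i}f^i$ converges geometrically to the Koenigs chart $\Psi$, and $\|\Psi-\mathrm{id}\|_r\le0.04$.

*Diagonal gates.* First let $|S-I|\le c_0$. Require $k$ increments of length $t$ to be within $\varrho^{3k}$ of $f$. As $f$ contracts $\Delta_{r-1}$, their composition is $\varrho^k\Psi'$, with $\|\Psi'-\Psi\|_{r-1}\le Ce^{-ck}$.

Require the next increment $\tilde f$ to be within $\varrho^{3k}$ of $f_S$. Then
$$\varrho^{-k}\tilde f(\varrho^kz)=Sz+O(\varrho^k)\quad\text{on }\Delta_r.$$
Finally, require the following increment of length $kt$ to be the inverse of a map $\varrho^k\Psi''$, with $\Psi''$ satisfying the same bound as $\Psi'$. By (B1), the probability bound for the first block applies to this one too.

In the chart $\Psi$, the whole composition is $S+O(e^{-ck})$ on $\Delta_{r/2}$. Taking $k$ of order $\ell$ realises $S$ in $C^1(Q_{5R})$ with the stated bounds.

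A general diagonal gate $S$ is a product of $O(\ell)$ equal factors near $I$. The intermediate images of $Q_{4R}\cap S^{-1}Q_{4R}$ stay in $Q_{4R}$. By (B7), factors realised with error $e^{-C\ell}$ realise $S$ on that set.

*Shears.* Let $g(x)=x+P(x_j)e_i$ and $u=(D\Psi)^{-1}P(\Psi_j)e_i$, so that $\|u\|_{r-1}\le e^{C\ell}$. By (B6) there is $v$ with
$$\|u-v\|_{r/4}\le e^{-2\ell},\qquad\|v\|_{\mathcal K}\le M:=e^{\ell^2}.$$
Put $\varepsilon=e^{-\ell^3}$ and $\rho=\varepsilon/M$. By (B5) and a Cameron–Martin shift of norm at most one,
$$\mathbb P\big(\|W_{\varepsilon^2}-\rho v\|_{r/4}\le\rho e^{-2\ell}\big)\ge e^{-\ell^C}.$$
The exceptional event in (B4) has less than half this probability, and $\varepsilon^{3/2}\le\rho e^{-2\ell}$. On the remaining event,
$$\Psi\phi_{\varepsilon^2}\Psi^{-1}(x)=x+\rho P(x_j)e_i+O(\rho e^{-2\ell})\quad\text{in }C^1(Q_{5R}).$$

Let $S$ multiply coordinate $i$ by $\rho$. Precede this increment by $S$ and follow it by $S^{-1}$, each realised with error $\rho^3$. Since $|S|=1$ and $|S^{-1}|=1/\rho$, the result is $g+O(e^{-2\ell})$ in $C^1(Q_{2R}\cap g^{-1}Q_{2R})$. All sizes are polynomial in $\ell$, and $\varepsilon^2\le t$. ∎

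### A.2 Steps

**Proof of Lemma 5.4.** Consider a family of maps $g$ with domains $U$, indexed by a size $\ell$. Call it *programmable* if one constant $C$ gives the following two properties, where $M=\exp(\ell^C)$ and $U^+$ is the $1/M$-neighbourhood of $U$.

- We have $U\subset Q_M$ and $\|g\|_{C^2(U^+)}\le M$.
- For each $q\ge\ell$, some composition of at most $q^C$ $q^C$-gates is within $e^{-q}$ of $g$ in $C^1(U^+)$. Its partial compositions map $U^+$ into $Q_{\exp(q^C)}$.

By (B7), programmability is preserved by composing polynomially many maps with matching domains. A family with the first property is also programmable if it can be approximated within $e^{-q}$ in $C^1(U^+)$ by programmable maps of size $\operatorname{poly}(q)$.

Below, $(x,y)$ denotes any two coordinates. All domains and scalar parameters are bounded by $\exp(\operatorname{poly}(\ell))$.

*(i) Linear maps.* Translations and the quarter turn $(x,y)\mapsto(y,-x)$ are products of shears. Resetting a coordinate to zero is a limit of diagonal gates.

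*(ii) Analytic shears.* Let $\varphi$ be a fixed function, analytic near a finite union of disjoint compact intervals. By the Bernstein–Walsh theorem, polynomials of degree $k$ approximate it with error $Ce^{-ck}$ on a complex neighbourhood. Their coefficients are at most $C^k$. Hence $(x,y)\mapsto(x,y+a\varphi(x))$ is programmable.

*(iii) Lifts.* Suppose also that $\varphi$ is a diffeomorphism onto its image. Multiply $y$ by $\rho$, add $\varphi(x)$ to $y$, subtract $\varphi^{-1}(y)$ from $x$, make a quarter turn, and divide the second coordinate by $\rho$. The result is
$$\Big(\varphi(x)+\rho y,\ \frac{\varphi^{-1}(\varphi(x)+\rho y)-x}{\rho}\Big).$$
It differs from the lift $(\varphi(x),y/\varphi'(x))$ by at most $\rho\exp(\operatorname{poly}(\ell))$ in $C^1$. So lifts are programmable. The lift of a composition is the composition of the lifts.

*(iv) Thresholds.* On $[-1,1]$, let $\varphi_1(x)=2x/\sqrt{1+3x^2}$. Since $\varphi_1(x)^{-2}-1=(x^{-2}-1)/4$, its $k$th iterate satisfies $|\varphi_1^k(x)|\ge1/\sqrt2$ for $|x|\ge2^{-k}$.

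Let $\varphi_2$ be the identity on $[-1,-1/2]$ and translation by $10$ on $[1/2,1]$. Let $\varphi_3$ be $\varphi_1^{-1}$ on $[-1,1]$ and $10+\varphi_1^{-1}(\cdot-10)$ on $[9,11]$. The lift of $\varphi_3^k\varphi_2\varphi_1^k$ is
$$(x,y)\mapsto(x+10\cdot\mathbf 1_{x>0},\,y),\qquad2^{-k}\le|x|\le1.$$
This map and its inverse are programmable for $k\le\operatorname{poly}(\ell)$. Use it to conjugate the shear (ii) with $\varphi=0$ on $[-1,1]$ and $\varphi=1$ on $[9,11]$. After rescaling, $(x,y)\mapsto(x,y+a\mathbf 1_{x>b})$ is programmable on $|x-b|\ge2^{-\ell}$.

*(v) Circuits.* Regard each integer $k_i$ in (3) as a stack of bits of known length, with the most significant bit on top. Let $\iota:\{0,1\}^a\to\{0,1\}^{a'}$ be injective, with $a\le a'\le3$. We can pop $a$ bits from one stack and push their image under $\iota$ onto another, in two moves:

1. Add the new bits to the receiving coordinate, as a piecewise constant function of the first coordinate.
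2. Subtract the old bits from the first coordinate, as a piecewise constant function of the receiving one.

Each function has at most seven jumps, all at half-integers, so (iv) applies. The remainders $u_i$ do not change.

Move all bits to stack 1 and reset the other coordinates. Stacks 1 and 2, placed top to top, form a tape. The operations above move along it, exchange adjacent bits, copy a bit, and append the NAND of two bits. Polynomially many of them evaluate $F$.

Move all bits to stack 2 and multiply the first coordinate, now equal to $u_1$, by $\mu$. Bring the output bits to stack 1, reset coordinate 2, and distribute the outputs among the $d$ stacks. This shows that (3), and hence every step, is programmable.

*(vi) Realisation.* Approximate $g$ within $e^{-2\ell}$ by a word $g_k\cdots g_1$ whose partial images lie in $Q_M$. Write the word as $M\,g_k'\cdots g_1'M^{-1}$, where $g_i'(x)=M^{-1}g_i(Mx)$. The factors are gates of polynomial size, and all intermediate images of $U$ now lie in $Q_{R+1}$. Apply Lemma 5.3 to each factor, with the accuracy $\exp(-\operatorname{poly}(\ell))$ required by (B7). Lemma A.1(b) fills the time remaining until $\tau$. ∎

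### A.3 Random tables

**Lemma A.2.** *Let $z_1,\dots,z_N\in Q_1$ be separated by at least $q=1/(32\sqrt N)$. The least eigenvalue of the matrix $K=(e^{-|z_i-z_j|_2^2/2})$ is at least $\exp(-C\sqrt N\log^2(2N))$.*

*Proof.* Given $a\in\mathbb R^N$, choose $j$ with $|a_j|$ maximal. With $T_k$ the Chebyshev polynomial, put
$$v(z)=e^{-|z|_2^2/2}\,T_k\Big(1+\frac{q^2-|z-z_j|_2^2}{4d}\Big).$$
Then $|v(z_i)|\le1$ for $i\ne j$, and $v(z_j)\ge ce^{ckq}\ge2N$ for $k=\lceil C\sqrt N\log(2N)\rceil$. The reproducing property gives
$$|a|_2\le\Big|\sum_ia_iv(z_i)\Big|\le\|v\|_{\mathcal K}\,(a^\top Ka)^{1/2}.$$
Finally, $\|v\|_{\mathcal K}\le e^{Ck\log k}$ by (B6). ∎

**Proof of Lemma 5.5.** We use the coordinates $2^{s+4}\Psi$. Choose $\zeta=2^{-\lceil C\sqrt Ns^2\rceil}$, with $C\ge1$, so that $\zeta^2$ is below the bound in Lemma A.2. Set
$$\eta=2^{-5s},\qquad\delta=2^{-2s},\qquad\varepsilon=\zeta^22^{-2p-4s}.$$
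Define positive integers $L_1,L_2$ by
$$2^{s+4+L_2}\varepsilon\zeta=2^{-4s},\qquad L_1=L_2+p+4s.$$
Both are $O(\sqrt Ns^2+p)$, and hence $O(2^s)$. Put $b_j=(8j+4)e_1$ for $0\le j<N$.

*The sequence of maps.* We use the following stages.

1. Send the cell of $w$ to the point $b_{w\bmod N}+2^{-s-3}we_1$.
2. Apply $b_j+u\mapsto b_j+u_1e_1/2$ a total of $L_1$ times.
3. Write $j=j_1\sqrt N+j_2$ with $0\le j_2<\sqrt N$. Send $b_j+u$ to $2^sN^{-1/2}(j_1e_1+j_2e_2)+u_1e_1$.
4. Let the flow run freely for time $\varepsilon^2$.
5. Send the $j$th grid point plus $u$ to $b_j+u_1e_1$.
6. Repeat the following $L_2$ times: write $x+\vartheta e_1=k+u$ with $|u|\le1/2-\delta$, and send $x$ to $b_{\lfloor k_1/8\rfloor}+2u_1e_1$. The shift $\vartheta\in[0,1)$ is chosen anew each time, as specified below.
7. Let $k$ be the integer nearest to $2^{p+5s+3}x_1$, provided it is within $1/4$. Write $k\bmod2^{p+s}=2^sc+w$ with $0\le w<2^s$. Send $x$ to $G(w,c)e_1$.

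In stages 2, 3 and 5 the domain is $|u|\le1/4$. Stage 6 keeps a point within $1.1$ of its $b_j$, so it preserves the label $j$.

Every map except the free one is a step. Stage 7 has size $\operatorname{poly}(p)$, and the others have size $\operatorname{poly}(s)$. We require each step to be realised with $C^1$ error at most $\eta$, on an interval of the deterministic length given by Lemma 5.4. For a suitable $C$, the total duration is at most $\mathcal Wt$ and the product of the probability bounds is at least $e^{-\mathcal W/t}$.

*The free increment.* Follow a reference point started at $b_j$ at the beginning of stage 2. Let $z_j$ be its position before stage 4, in the original coordinates. When the earlier steps are realised, these points satisfy Lemma A.2. Conditionally on the past, and on an enlarged probability space, the driving increments in stage 4 can therefore be written as
$$W_{\varepsilon^2}(z_j)=\varepsilon(Z_j+\zeta\omega_je_1).$$
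Here $Z$ is a centred Gaussian vector with variances at most one. The $\omega_j$ are independent standard normals, jointly independent of $Z$ and of the flow increments outside stage 4.

Consider the segments
$$\{z_j+\varepsilon(Z_j+\zeta ae_1):|a|\le1\}$$
and their images under the actual flow increments of stages 5 and 6. Before each repetition in stage 6, choose $\vartheta$ as the least multiple of $\delta$ that puts the shifted first coordinates of all $N$ midpoint images at least $2\delta$ from the half-integers. Each midpoint excludes at most five of the $2^{2s}$ candidates, so a choice exists. It does not depend on $\omega$.

Let $\mathcal G$ be the event that all steps are realised and $\max_j|Z_j|\le\varepsilon^{-1/2}$. It is independent of $\omega$. Successive conditioning gives
$$\mathbb P(\mathcal G)\ge\tfrac12e^{-\mathcal W/t}.$$
Let $\mathcal F$ be the exceptional event of (B4) for stage 4.

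*Propagation of differences.* On each convex piece of its domain, a realised step in stages 2–6 has derivative $\mu(e_1e_1^\top+O(\eta))$, with $\mu\in\{1/2,1,2\}$. Outside $\mathcal F$, stage 4 has derivative $I+O(\eta)$. Consider two points that stay in the same pieces through a run of these maps containing at least one step. Their difference is multiplied by
$$\Big(\prod\mu\Big)\big(e_1e_1^\top+O(L_1\eta)\big).\tag{4}$$

By induction, each segment stays within $O(2^{-4s})$ of its midpoint image throughout stage 6. It therefore stays in one piece of the domain. Let $y_j(a)$ be the final first coordinate of its point with parameter $a$, multiplied by $2^{p+5s+3}$. From (4) and $|D\Psi-I|\le1/10$,
$$0.8\cdot2^{p+s+3}\le y_j'(a)\le1.2\cdot2^{p+s+3}.\tag{5}$$

Now suppose that $\mathcal F$ does not occur and that all $|\omega_j|\le1$. After stage 4, the reference point is within $\varepsilon^{3/2}$ of the segment point $a=\omega_j$, in the original coordinates. In the units of $y_j$, this discrepancy becomes
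$$O(2^{p+s}\varepsilon^{1/2}/\zeta)=O(2^{-s}).$$

A point from the cell of $w$, with $j=w\bmod N$, enters stage 2 at offset $2^{-s-3}we_1+O(\eta)$ from the reference. During stage 6 its offset is $O(2^{-p-4s})$. So both points stay in the same pieces as the segment. By (4), the quantity rounded in stage 7 for this point is
$$y_j(\omega_j)+w+O(2^{-s}).\tag{6}$$

*Counting tables.* For $0\le c<2^p$, let $I_j(c)$ be the set of $a\in[-1,1]$ for which $y_j(a)$ is within $1/16$ of $2^sc+2^{p+s}\mathbb Z$. These sets are disjoint as $c$ varies. By (5), each has length at least $2^{-p-s-7}$, and hence standard normal probability at least $2^{-p-s-10}$.

By (6), the flow performs $\pi_{\mathbf c}$ on the event
$$\mathcal G\cap\{\omega_j\in I_j(c_j)\text{ for all }j\}\setminus\mathcal F.$$
This event has probability at least $\mathbb P(\mathcal G)2^{-N(p+s+10)}-\mathbb P(\mathcal F)$. The first term is at least $\exp(-2^{Cs})$. The second is at most $\exp(-c\varepsilon^{-1/2})\le\exp(-c2^{s^2})$, which is less than half the first. The events for different tables are disjoint, and summing over $\{\mathbf c:\pi_{\mathbf c}=\pi\}$ proves the lemma. ∎

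### A.4 Proof of Theorem 5.2

*A local representation.* Let $n'\in(2n,8n]$ be a power of $4$. Comparing covariances shows that $Y$ has the law of
$$\frac1{\sqrt{n'}}\sum_{i=0}^{n'-1}\Gamma(\theta-i/n')\,\beta_i,\qquad\beta_i\text{ independent }N(0,I_d).\tag{7}$$
Choose a power of four $N\in(n^{1-\gamma}/4,n^{1-\gamma}]$, and divide $\mathbb T$ into $N$ equal blocks. Suppose that all $|\beta_i|\le n$ and that $\theta$ lies in block $j$. Then the terms outside blocks $j-1,\dots,j+2$ contribute $O(n^{-A-1})$.

Set $b=\lceil(4A+20)\log_2n\rceil$ and $p=\lceil n^{3\gamma}\rceil$.

*Circuits.* Arithmetic on $O(b)$ bits has circuits of size $\operatorname{poly}(b)$. Hence the following can be computed with error $O(2^{-b})$ by circuits of size $n^\gamma\operatorname{poly}(b)$.

- The maps $\Psi^{\pm1}$ on $Q_{R+1}$, using Taylor polynomials of degree $O(b)$.
- The kernel $\Gamma$ on $[-4/N,4/N]$, using Taylor polynomials of degree $O(b)$ on intervals of length $1/n$.
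- The curves $X_0$ and $V_0$, using Taylor polynomials of bounded degree on $O(n^\gamma)$ arcs.
- The parameter $\theta$, given $X_0(\theta)$ with error $O(2^{-b})$. As $X_0$ is bi-Lipschitz, evaluating it at boundedly many points halves the uncertainty in $\theta$.

We also need a scalar sampler. Mix the standard normal law, with weight $1-1/n$, and the uniform law on $[-2n,2n]$, with weight $1/n$. Its distribution function can be computed with error $2^{-3b}$ in size $\operatorname{poly}(b)$, using a Taylor polynomial for the normal part on $[-b,b]$. It increases by at least $2^{-b}/(4n^2)$ across each interval of length $2^{-b}$ in $[-2n,2n]$.

Inversion by bisection therefore turns $3b$ uniform bits into a point of $2^{-b}\mathbb Z\cap[-n,n]$. Each point has at least $1-2/n$ times the probability that a normal variable rounds to it. Over all $dn'$ scalars in (7), the loss is a constant factor.

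*The program.* A state holds an address, an approximation of $\theta$ and a partial sum of (7). This takes $s=O(b)$ bits, and we take $s\ge b$.

The input step rounds $2^b\big(\Psi(X_0(\theta))+(R+2)\mathbf 1\big)+\vartheta$ and computes the initial state. By averaging, choose $\vartheta\in[0,1]^d$ so that the remainder is at most $1/2-2^{-b}$ outside a set $\mathcal B\subset\mathbb T$ of measure at most $2d\,2^{-b}$.

We then apply Lemma 5.5 four times. In round $i\in\{0,1,2,3\}$, the address is the block congruent to $i$ modulo $4$ among $j-1,\dots,j+2$. The circuit samples that block's variables from its record, adds their terms to the sum, and sets the next address. Each block is read in exactly one round, so all points of the curve use the same variables. The record length and circuit size are at most $n^{2\gamma}\operatorname{poly}(b)\le p$.

The output step sends the state to an approximation of $\Psi(\Pi_R(V_0(\theta)+\text{sum}))$. Lemma A.1(b), with $\ell=b$, fills the time remaining until $T$.

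*The cost.* Enlarge the constant in $\mathcal W$ to cover the input and output steps. Take $t=T/(6\mathcal W)$, and then the chart $\Psi$ for this $t$. The circuit sizes above are bounded uniformly in $\Psi$.

Choose $\gamma$ so small that the term $p^C$ in $\mathcal W$ is at most $n^{1/4}$ for large $n$. This choice does not depend on $A$, and $2^{-s}\le t\le t_0$ for large $n$. A diffeomorphism performs at most one transition, so we can sum the bounds over the four transitions. Relative to four independent uniform tables, the loss in log-probability is
$$O(\mathcal W^2+Ns+b^{d+1})=o(n^{1-\gamma/2}).$$

*The error.* Suppose the sampled variables are the roundings of some $\beta$ with $\max|\beta_i|\le n$. Then, outside $\mathcal B$, the output is uniformly within $O(n^{-A-1})$ of $\Pi_R(V_0+Y)$, with $Y$ given by (7). The restriction on $\beta$ discards probability at most $2dn'e^{-n^2/2}$.

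Each point of the curve moves as a Brownian motion. By Jensen's inequality, the moments of order at least four of $\|X(T)-X_0\|_{L^4}$ are at most those of $|N(0,TI_d)|_2$. So this norm is at most $n^2$ outside an event of probability $Ce^{-cn^4}$. By Cauchy–Schwarz, $\mathcal B$ then contributes $O(2^{-b/2}n^4)=o(n^{-2A})$ to the squared error.

Both discarded probabilities are absorbed by the subtracted term in the statement. ∎

### A.5 Proof of Theorem 5.1

Let $\hat V_k$ be the Fourier coefficients of $V-V_0$. For a sequence $a_k\ge\sigma$ that equals $\sigma$ for large $|k|$, put
$$J(a)=\frac d2\sum_k\log\frac{a_k}\sigma+\frac12\sum_k\frac{|\hat V_k|_2^2}{a_k}.$$
Let $a^*_k=\max(\lambda_k,\sigma)$. The mean of $J(a^*)$ over $V$ is $\mathcal R+\mathcal D/2\sigma$.

We first let $\sigma$ run through the values for which $\nu$ is an integer. If $a$ is deterministic and $a_k\ge ca_k^*$, the weights $\lambda_k/a_k$ are bounded and have sum $O(\nu)$. The centred fourth moment of $J(a)$ is then $O(\nu^2)$. By Borel–Cantelli, $J(a)$ is almost surely within $o(\nu)$ of its mean.

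*Lower bound on $\Lambda$.* Let $U\sim N(0,\lambda)$ be scalar and $x\in\mathbb R$. Gaussian integration gives
$$\mathbb E\exp\Big(-\frac{(x-U)^2}{2\sigma}+\frac{U^2}{2\max(\lambda,\sigma)}\Big)=\begin{cases}\sqrt{\sigma/\lambda},&\lambda>\sigma,\\ e^{-x^2(\sigma-\lambda)/2\sigma^2},&\lambda\le\sigma.\end{cases}$$
Multiply over the coordinates, apply Fatou's lemma, and integrate over the law of $X(T)$. This shows that $e^{J(a^*)-\Lambda}$ has mean at most one over $V$. By Markov's inequality and Borel–Cantelli, almost surely $\Lambda\ge J(a^*)-\sqrt\nu$ eventually. This part holds for any model in place of the flow.

*Upper bound on $\Lambda$.* The target is almost surely continuous. It is therefore enough to work on $\{V(\mathbb T)\subset Q_R\}$ for each large integer $R$.

Take $\gamma$ from Theorem 5.2, and set $A=2\alpha+2$, $n=\lceil3\nu\rceil$ and $K=n^{1-\gamma/2}$. Define
$$m^0_k=\begin{cases}1,&|k|\le2K,\\ \sqrt{(\lambda_k-\sigma)^+},&|k|>2K.\end{cases}$$
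Let $m$ be the convolution of $m^0$ with probability weights proportional to $\chi(k/K)$. Here $\chi\ge0$ is a smooth even bump supported in $[-1,1]$.

The Fourier series of these weights is $O((K\operatorname{dist}(\theta,\mathbb Z))^{-q})$ for every $q$, and that of $m^0$ is $O(n)$. Hence $m$ satisfies the hypotheses of Theorem 5.2 for large $n$.

Put $a_k=m_k^2+\sigma$. Each $m_k$ lies between the extreme values of $m^0$ on $[k-K,k+K]$. The asymptotics of $\lambda_k$ then give:

- $ca_k^*\le a_k\le2$ for all $k$;
- $a_k/a_k^*\to1$ uniformly for $|k|\ge K\log n$;
- $a_k=a_k^*=\sigma$ for $|k|>n$.

So the means of $J(a)$ and $J(a^*)$ differ by $O(K\log^2n)+o(n)=o(\nu)$.

Apply Theorem 5.2 to the balls around $V$ and integrate over their radii. The projection $\Pi_R$ does not increase the distance to $V$, and it makes that distance bounded. Also $n^{-A}\le\sigma$ for large $n$, and $\mathbb E\,e^{-\|V_0+Y-V\|^2/2\sigma}=e^{-J(a)}$. Thus, for every target with values in $Q_R$,
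$$e^{-\Lambda(\sigma)}\ge e^{-n^{1-\gamma/2}}\big(e^{-J(a)-C}-e^{-n^2/3}\big).\tag{8}$$
Since $J(a)=O(\nu)$ almost surely, this gives $\Lambda\le J(a)+o(\nu)$.

*Conclusion.* The two bounds agree. Monotonicity in $\sigma$ removes the restriction to integer $\nu$, so almost surely
$$\Lambda(\sigma)\sim\mathcal R+\frac{\mathcal D}{2\sigma}\sim\frac{d(2\alpha+1)^2}{2\alpha}\,\nu.\tag{9}$$

Write $\mathcal E=\|X(T)-V\|^2$. For fixed $x>-1$, (9) gives
$$\frac{\log\widehat{\mathbb E}_\sigma e^{-x\mathcal E/2\sigma}}{\Lambda(\sigma)}=1-\frac{\Lambda(\sigma/(1+x))}{\Lambda(\sigma)}\longrightarrow1-(1+x)^{1/(2\alpha+1)}.$$
The functions on the left are convex in $x$, so their derivatives at $0$ converge. Therefore
$$\widehat{\mathbb E}_\sigma\mathcal E\sim\frac{2\sigma\Lambda}{2\alpha+1}\sim\mathcal D,\qquad\mathrm{KL}(\widehat{\mathbb P}_\sigma\,|\,\mathbb P)=\Lambda-\frac{\widehat{\mathbb E}_\sigma\mathcal E}{2\sigma}\sim\mathcal R.$$
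Chernoff's bound, with small $x$ of either sign, shows that $\mathcal E/\mathcal D\to1$ in $\widehat{\mathbb P}_\sigma$-probability.

Markov's inequality gives $\mathbb P(\mathcal E\le\mathcal D)\le e^{\mathcal D/2\sigma-\Lambda}=e^{-\mathcal R+o(\nu)}$. Changing measure on $\{|\mathcal E/\mathcal D-1|\le\delta\}$ gives
$$\mathbb P(\mathcal E\le(1+\delta)\mathcal D)\ge e^{-\mathcal R-C\delta\nu-o(\nu)}.$$
By (2), $\mathcal D$ and $\mathcal R$ are asymptotic to powers of $\sigma$. Rescaling $\sigma$ and letting $\delta\to0$ proves the last assertion. ∎

## B Further background

### B.1 Stochastic flows

Let $\mathcal K$ be the Cameron–Martin space of $W_1$. The functions $e^{-x\cdot x/2}x^{\mathbf a}/\sqrt{\mathbf a!}$ form an orthonormal basis in each component.

**(B1)** Equation (1) defines a flow of smooth diffeomorphisms with stationary independent increments, and each point moves as a Brownian motion. The squares of the basis functions sum to one, so the Itô–Stratonovich correction vanishes. The inverse flow solves the backward equation driven by $-W$. Hence $\phi_t^{-1}$ has the law of $\phi_t$ (Kunita, 1990, Chapter 4).

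**(B2)** For $v\in\mathcal K$, let $\Phi^{\varepsilon,v}$ be the time-one map of $\mathrm dZ=\varepsilon W(\mathrm dt,Z)+v(Z)\mathrm dt$. Brownian scaling, the Cameron–Martin formula and Cauchy–Schwarz give
$$\mathbb P(\phi_t\in E)^{1/2}\ge e^{-\|v\|_{\mathcal K}^2/2t}\,\mathbb P(\Phi^{\sqrt t,v}\in E).$$

**(B3)** Let $v_a\in\mathcal K$ depend linearly on $a$ in a compact finite-dimensional ball. Suppose the complex trajectories of $v_a$ from $\Delta_\rho$ stay in $\Delta_{\rho+1}$ until time one. Then almost surely all $\Phi^{\varepsilon,v_a}$ are holomorphic on $\Delta_\rho$ for small $\varepsilon$. They and their $a$-derivatives converge uniformly to their values at $\varepsilon=0$.

To see this, extend the fields to $\mathbb C^d$, cut them off outside $\Delta_{\rho+2}$, and treat $(\varepsilon,a)$ as further coordinates. By Kunita (1990, Theorem 4.6.5), the solution is smooth in the initial point, with derivatives jointly continuous in time and space. Until the cutoff is reached, its $\bar\partial$-derivative solves a homogeneous linear equation with zero initial value.

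**(B4)** For small $\varepsilon$, outside an event of probability $\exp(-c\varepsilon^{-1/2})$,
$$\|\phi_{\varepsilon^2}-\mathrm{id}\|_{C^1(Q_r)}\le\varepsilon^{1/2},\qquad\|\phi_{\varepsilon^2}-\mathrm{id}-W_{\varepsilon^2}\|_{C^1(Q_r)}\le\varepsilon^{3/2}.$$

Indeed, let $d+1\le q\le1/t$. The Burkholder inequality, whose constant is $C\sqrt q$, and Gronwall's lemma bound the derivatives of $\phi_t-\mathrm{id}$ of order at most two by $C\sqrt{qt}$ in $L^q(\mathbb P)$, uniformly in space. A second application, to the integral of $W(\mathrm dt,\phi_t(x))-W(\mathrm dt,x)$, bounds those of $\phi_t-\mathrm{id}-W_t$ by $Cqt$. Now use the embedding $W^{2,d+1}(Q_r)\subset C^1(Q_r)$ and Markov's inequality with $q=ct^{-1/4}$ and $t=\varepsilon^2$.

### B.2 Approximation

**(B5)** For fixed $\rho$, a bounded set for $\|\cdot\|_{2\rho}$ can be partitioned into $e^{C\ell^{d+1}}$ Borel sets of $\|\cdot\|_\rho$-diameter at most $e^{-\ell}$. One truncates Taylor series at degree $O(\ell)$ and rounds the coefficients. Writing $W_1$ in law as $(W'-W'')/\sqrt2$, with independent copies $W',W''$, it follows that $\mathbb P(\|W_1\|_\rho\le e^{-\ell})\ge e^{-C\ell^{d+1}}$.

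**(B6)** If $P$ is a polynomial of degree at most $k$, where $k\ge2$, Cauchy's estimates give $\|e^{-z\cdot z/2}P\|_{\mathcal K}\le e^{Ck\log k}\|P\|_1$. Suppose $\rho\ge1$ is fixed and $\|u\|_{2\rho}\le e^{C\ell}$. Truncating the Taylor series of $e^{z\cdot z/2}u$ then gives $v$ with $\|u-v\|_\rho\le e^{-2\ell}$ and $\|v\|_{\mathcal K}\le e^{C'\ell\log\ell}$.

**(B7)** Let $g_1,\dots,g_k$ have $C^2$ norm at most $M\ge2$ on the $1/M$-neighbourhoods of sets $U_1,\dots,U_k$, with $g_i(U_i)\subset U_{i+1}$. Their composition has $C^2$ norm at most $M^{Ck}$ on the $M^{-Ck}$-neighbourhood of $U_1$. Perturbing each factor by at most $\eta\le M^{-Ck}$ in $C^1$ changes the composition there by at most $M^{Ck}\eta$ in $C^1$. Both claims follow by induction from the chain rule.
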